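# Exponential branch and bound trees for random instances of the multiple knapsack problem with assignment restrictions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dahl and Foldnes observed that random instances of the multiple knapsack problem with assignment restrictions have small integrality gaps and yet large branch and bound trees. We prove an asymptotic form of this observation. The model has $n$ items with independent uniform weights and profits, a fixed number $m\ge2$ of knapsacks holding a fixed fraction of the total weight, and random assignment restrictions (possibly none) that satisfy a strict Hall condition. The gap tends to zero. Nevertheless, with probability arbitrarily close to one, every proof of optimality by branching on the assignment variables has $2^{\Omega(n)}$ leaves, even when all cuts that use at most $m-1$ capacity constraints are added. The exponent remains random in the limit. We determine its distribution near zero, and completely for two equal knapsacks without restrictions.

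**Keywords:** Multiple knapsack problem, branch and bound, lower bounds, probabilistic analysis.

## Introduction

An instance of the *Multiple Knapsack Problem with Assignment Restrictions* (MKARP) consists of items $N=\{1,\dots,n\}$ and knapsacks $M=\{1,\dots,m\}$. Item $i$ has a weight $w_i$, a profit $p_i$ and a set $A_i\subseteq M$ of knapsacks in which it may be placed. Knapsack $j$ has capacity $c_j$. With a variable $x_{ij}$ for each $j\in A_i$, the problem is to maximize $\sum_{i,j}p_ix_{ij}$ subject to

$$\sum_i w_ix_{ij}\le c_j\quad(j\in M),\qquad \sum_j x_{ij}\le1\quad(i\in N),\qquad x_{ij}\in\{0,1\}. \tag{1}$$

We write $v(IP)$ for the optimal value and $P_r$ for the polytope of the linear relaxation. When every $A_i$ equals $M$, this is the ordinary multiple knapsack problem.

Dahl and Foldnes (2006) [6] showed that rounding an optimal vertex of $P_r$ loses at most the profit of $m$ items. They also reported, as a surprise, that closing the remaining gap by branch and bound is expensive. One of their instances, with 5 knapsacks, 50 items and independent uniform weights and profits, has a gap of 0.17% and took 134871 nodes. This raises the question of whether better branching rules or stronger knapsack cuts can carry the LP based approach from near-optimality to optimality.

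The known theory might suggest that they can. For one knapsack with uniform data the gap is $O(\ln^2n/n)$ by Lueker (1982) [15]. Goldberg and Marchetti-Spaccamela (1984) [13] derived an efficient enumeration algorithm from this, and Dyer and Frieze (1989) [9] treated any fixed number of constraints. Dey, Dubey and Molinaro (2020) [7] proved that ordinary branch and bound has polynomial trees on these instances with good probability. Related bounds hold for Gaussian data (Borst et al. (2020) [3]), for discrete data (Borst, Dadush and Mikulincer (2022) [4]) and for branch and price on two-stage programs (Dey, Molinaro and Xu (2026) [8]). For the multiple knapsack problem with fixed $m$, Encz, Mastrolilli and Vercesi (2025) [10] showed that branch and bound reaches any fixed relative accuracy in polynomial time.

The classical lower bounds for knapsack problems, due to Jeroslow (1974) [14] and Chvátal (1980) [5], concern instances of subset sum type. Frieze (2020) [12] gave a lower bound for random asymmetric travelling salesman problems. We know of no earlier superpolynomial lower bound for multiple knapsack problems with independent uniform weights and profits.

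In this paper we show that a second knapsack changes the tree size from polynomial to exponential. We fix $m\ge2$, take uniform data and capacities proportional to $n$, and assume a strict Hall condition on the random sets $A_i$. Let $T$ be the least number of leaves in a tree that proves optimality by branching on the variables $x_{ij}$. Suppose, as in [6], that the knapsacks hold half of the total weight, and put $h=E\ln|A_i|$. Our main result, Theorem 12, then gives

$$\lim_{n\to\infty}\Pr(T\ge e^{tn})=\frac{3h}{3h+8t}\qquad\text{for all sufficiently small }t>0 .$$

The limit is unchanged if an additive error $o(1/n)$ is tolerated. It is also unchanged if we add every inequality that is valid for (1) with one capacity constraint deleted. These include all inequalities for individual knapsacks, as used by Ferreira, Martin and Weismantel (1996) [11]. On the other hand, branching on the sums $\sum_jx_{ij}$ gives polynomial trees with probability arbitrarily close to one.

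The lower bound comes from a set of items that exceeds the total capacity very slightly and is more profitable than the optimum. The LP can repair this set by dropping a tiny part of any one of linearly many items. A tree must rule out all these repairs, and it can force an item into the solution only by choosing a knapsack for it.

Section 1 describes the instances and the trees. Section 2 studies the surrogate relaxation and finds the overweight set. Section 3 shows how to round fractional assignments with almost no change in the loads. Section 4 contains the bounds on the tree size.

## 1 Random instances and trees

Fix $m\ge2$, the distribution of a random nonempty set $A\subseteq M$, and positive constants $\kappa_1,\dots,\kappa_m$ with sum $\beta<1/2$. The capacities are $c_j=\kappa_jn$, with sum $C=\beta n$. The weights and profits are uniform on $(0,1)$, each $A_i$ is distributed as $A$, and all these data are independent. For a vector $a$ and an index set $X$ we write $a(X)=\sum_{i\in X}a_i$. Throughout we assume the *strict Hall condition*

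$$\kappa(J)>\beta\Pr(A\subseteq J)\qquad\text{for all }J\text{ with }\emptyset\ne J\subsetneq M. \tag{2}$$

This holds for all capacities when $A=M$. It also holds for equal capacities when the distribution of $A$ is invariant under permutations of $M$ and $\Pr(|A|\ge2)>0$.

An event holds *with high probability* (whp) if its probability tends to 1 as $n\to\infty$. In such statements, $o(\cdot)$ denotes a deterministic bound.

Let $\rho_i=p_i/w_i$ be the *ratio* of item $i$, and let $I(\cdot)$ denote the indicator function. The function $t\mapsto E[w_iI(\rho_i>t)]$ decreases continuously and strictly from $1/2$ to $0$. Let $\lambda>0$ be the point where it equals $\beta$. Define

$$q(\mu)=\Pr(\lambda<\rho_i\le\mu),\qquad h=E\ln|A|,\qquad u_j=E\big[I(j\in A)/|A|\big].$$

The function $q$ is continuous and strictly increasing on $[\lambda,\infty]$. A set *crosses* $J$ if it meets both $J$ and $M\setminus J$. Let $\chi$ be the minimum of $\Pr(A\text{ crosses }J)$ over the nonempty proper subsets $J$. Adding (2) for $J$ and $M\setminus J$ shows that $\chi>0$. Hence also $h>0$.

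Let $Q_k$ be the convex hull of the 0/1 vectors that satisfy all constraints of (1) except possibly the capacity constraint of knapsack $k$. Put $Q=\bigcap_{k\in M}Q_k$. Since $m\ge2$, we have $Q\subseteq P_r$.

A *tree* is a binary tree in which each inner node branches into $x_{ij}=0$ and $x_{ij}=1$ for some variable. It *proves the bound $v$ over* a polytope if, at every leaf, all points of the polytope that satisfy the fixings of the leaf have value at most $v$. Fix tolerances $\xi_n\ge0$ with $n\xi_n\to0$, and define

- $T$: the least number of leaves of a tree that proves the bound $v(IP)$ over $P_r$;
- $T^*$: the least number of leaves of a tree that proves the bound $v(IP)+\xi_n$ over $Q$.

Clearly $T^*\le T$. Every run of LP based branch and bound on (1) has at least $T$ leaves, whatever its variable selection, node selection and primal heuristics.

The bound $T^*$ allows in addition all cuts valid for some $Q_k$. This includes such cuts derived locally at a node, because a face of $Q_k$ is the convex hull of its 0/1 points. It also covers branch and price with one pricing problem per knapsack and branching on the $x_{ij}$. It does not cover cuts that use all $m$ capacity constraints together.

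We need a way to spread the items of ratio above $\lambda$ over the knapsacks.

**Lemma 1** *There are $\eta\in(0,1/m]$ and $\mu_1\in(\lambda,\infty]$ with the following property. For each $\mu\in[\lambda,\mu_1)$ one can give every item $i$ a probability vector $z_i^\mu$ on $A_i$, depending only on $A_i$ and on whether $\rho_i\le\mu$, such that*

> *(i) $z^\mu_{ij}\ge\eta$ for all $j\in A_i$;*
>
> *(ii) $z_i^\mu$ is uniform on $A_i$ if $\rho_i\le\mu$;*
>
> *(iii) $E[w_iz^\mu_{ij}I(\rho_i>\lambda)]=\kappa_j$ for all $j\in M$.*

*If $\kappa=\beta u$, one may take $\eta=1/m$ and $\mu_1=\infty$.*

**Proof.** Let $u^A$ be the uniform vector on $A$, so that $Eu^A=u$. If $\kappa=\beta u$, use $u^{A_i}$ for every item.

In general, (2) allows us to choose $\omega_0\in(0,\beta)$ so small that $\kappa'=(\kappa-\omega_0u)/(\beta-\omega_0)$ satisfies $\kappa'(J)\ge\Pr(A\subseteq J)$ for all $J$. Also $\kappa'(M)=1$. By the supply and demand form of Hall's theorem, there are probability vectors $\pi^A$ on $A$ with $E\pi^A=\kappa'$.

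Put $\omega=E[w_iI(\lambda<\rho_i\le\mu)]$, and choose $\mu_1$ such that $\omega\le\omega_0/2$ whenever $\mu<\mu_1$. For items with $\rho_i>\mu$ let

$$z_i^\mu=\frac{(\omega_0-\omega)u^{A_i}+(\beta-\omega_0)\pi^{A_i}}{\beta-\omega}.$$

Then (i) holds with $\eta=\omega_0/(2\beta m)$. The expectations in (iii) form the vector $\omega u+(\omega_0-\omega)u+(\beta-\omega_0)\kappa'=\kappa$. □

## 2 Surrogate relaxation

The surrogate relaxation merges all knapsacks into one. Let

$$f(s)=\max\{p(X):X\subseteq N,\ w(X)\le s\},$$

and let $\ell(s)$ be the value of the corresponding linear program. Then $v(IP)\le f(C)$. The function $\ell$ is concave. Its right derivative at $s$ is the ratio of the *break item*, the first item that does not fit when items are taken by decreasing ratio.

Whp $w(N)>C$, so there is a break item at $C$. Let $\Lambda$ be its ratio, and put

$$r_i=|p_i-\Lambda w_i|,\qquad S_0=\{i:\rho_i>\Lambda\},\qquad \Gamma=\ell(C)-f(C).$$

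Dropping the break item shows that $\Gamma\le1$. Since $\ell(C)=\Lambda C+r(S_0)$, every $y\in[0,1]^N$ satisfies

$$p\cdot y=\ell(C)+\Lambda(w\cdot y-C)-\sum_{i\in S_0}r_i(1-y_i)-\sum_{i\notin S_0}r_iy_i. \tag{3}$$

**Lemma 2** *For fixed $a\in[0,1]$, the following limits hold in probability:*

$$\Lambda\to\lambda,\qquad \ell(C+a)-\ell(C)\to\lambda a,\qquad \ell(C+a)-f(C+a)\to0 .$$

**Proof.** Fix $0<\epsilon<\lambda/2$. By the law of large numbers, whp the items of ratio above $\lambda+\epsilon$ weigh less than $C$, and those of ratio above $\lambda-\epsilon$ weigh more than $C+1$. So the break item at every $s\in[C,C+1]$ has ratio within $\epsilon$ of $\lambda$. This gives the first two limits.

Whp the items with $w_i\le\epsilon$ and $\lambda-2\epsilon<\rho_i<\lambda-\epsilon$ have total weight above 1. The linear program at $s$ uses none of them. Suppose that it uses weight $d<1$ of the break item. Replace this part by such items, of total weight in $(d-\epsilon,d]$. The result is integral, and the loss is at most $d(\lambda+\epsilon)-(d-\epsilon)(\lambda-2\epsilon)\le(3+\lambda)\epsilon$. □

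Let $\mathcal D=\{D\subseteq N:r(D)\le\Gamma\}$. Counting this family is the standard step in the upper bounds of [13], [9], [7] and [3]. We include a short proof of the estimate we need.

**Lemma 3** *Whp $|\mathcal D|\le n^{12}\exp(n\Gamma/\ln n)$. In particular, whp $|\mathcal D|=e^{o(n)}$ and all members of $\mathcal D$ have size $o(n)$.*

**Proof.** Put $\theta=n/\ln n$. For fixed $t$, the variables $Z_i=\exp(-\theta|p_i-tw_i|)$ are independent, lie in $[0,1]$ and have mean at most $2/\theta$. Hence

$$E\exp\Big(\sum_iZ_i\Big)\le\exp(2(e-1)\ln n)\le n^4,$$

and $\Pr(\sum_iZ_i>6\ln n)\le n^{-2}$. Whp the sum is therefore at most $6\ln n$ for all multiples $t$ of $1/n$ in $[0,\lambda+1]$, and one of these lies within $1/n$ of $\Lambda$. This gives $\sum_ie^{-\theta r_i}\le 6e^{\theta/n}\ln n\le12\ln n$, and so

$$|\mathcal D|\le e^{\theta\Gamma}\prod_i(1+e^{-\theta r_i})\le e^{\theta\Gamma}n^{12}.$$

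Finally, $\Gamma\le1$, and $2^{|D|}\le|\mathcal D|$ for $D\in\mathcal D$ because $\mathcal D$ is closed under taking subsets. □

Call $S\subseteq N$ *central* if the symmetric difference $S\triangle S_0$ lies in $\mathcal D$. By Lemmas 2 and 3, whp every central set differs from $\{i:\rho_i>\lambda\}$ in $o(n)$ items. Thus, for any fixed bounded function $\phi_i=\phi(w_i,p_i,A_i)$, the law of large numbers gives whp

$$\sum_{i\in S}\phi_i=n\,E[\phi_iI(\rho_i>\lambda)]+o(n)\qquad\text{for all central }S. \tag{4}$$

The next lemma is the loser gap bound of Beier, Röglin and Vöcking (2007) [1]. We recall its proof.

**Lemma 4** *For fixed $s\ge0$ and $d>0$ we have $\Pr(f(s+d)>f(s))\le nd$.*

**Proof.** Let $f_i$ be the optimum at capacity $s$ without item $i$. Let $Y_i$ be the least weight of a set that contains $i$ and has profit above $f_i$, with $Y_i=\infty$ if there is none. Then $Y_i-w_i$ does not depend on $w_i$, so $\Pr(s<Y_i\le s+d)\le d$.

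If $f(s+d)>f(s)$, an optimal set at $s+d$ contains an item $i$ outside a given optimal set at $s$. For this item $f_i=f(s)$, and hence $s<Y_i\le s+d$. □

The size of the tree will be governed by the *critical price*

$$\Lambda^*=\max\Big\{\frac{p(X)-f(C)}{w(X)-C}:X\subseteq N,\ w(X)>C\Big\},$$

taken to be 0 if there is no such $X$. Extra capacity is worth buying in the integer problem exactly when its unit price is below $\Lambda^*$. The corresponding price in the linear program is $\Lambda$, which tends to $\lambda$. The integer price behaves differently: $\lambda/\Lambda^*$ is asymptotically uniform on $(0,1)$. The first step of the proof is a form of the rising sun argument of Riesz (1932) [18].

**Theorem 5** *For every fixed $\mu>\lambda$ we have $\Pr(\Lambda^*>\mu)\to\lambda/\mu$.*

**Proof.** Define

$$g(s)=\max_{X\subseteq N}\big(p(X)-\mu(w(X)-s)^+\big),\qquad \psi(s)=\Pr(g(s)>f(s)).$$

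Then $g\ge f$ and $\psi(C)=\Pr(\Lambda^*>\mu)$.

The function $g$ is continuous and piecewise linear. Consider a point $s>0$ at which $g$ is differentiable and which is not the weight of any set. If $g(s)>f(s)$, a maximizing set has weight above $s$, so $g'(s)=\mu$. If $g(s)=f(s)$, some maximizing set has weight below $s$, so $g'(s)=0$. Therefore, for fixed $a\in(0,1]$,

$$\mu\int_C^{C+a}\psi(s)\,ds=E[g(C+a)-g(C)]. \tag{5}$$

Whp $\Lambda<\mu$. In that case concavity gives $p(X)\le\ell(w(X))\le\ell(s)+\mu(w(X)-s)^+$ for all $s\ge C$, so $f\le g\le\ell$ on $[C,\infty)$. By Lemma 2, $g(C+a)-g(C)$ tends to $\lambda a$ in probability. It always lies in $[0,\mu a]$, so the right-hand side of (5) tends to $\lambda a$.

It remains to compare $\psi(s)$ with $\psi(C)$ for $s\in[C,C+a]$. The event $g(s)>f(s)$ is unchanged when $s$ and all weights and profits are multiplied by $C/s$. So $\psi(s)$ is the probability that $g(C)>f(C)$, conditioned on all $2n$ weights and profits being at most $C/s$. This condition fails with probability at most $2n(1-C/s)\le2a/\beta$. Hence $|\psi(s)-\psi(C)|\le2a/\beta$.

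Together with (5), this gives $\limsup_n|\psi(C)-\lambda/\mu|\le2a/\beta$. Now let $a\to0$. □

## 3 Rounding fractional assignments

Put $\tau=n^{-3}$. We first show that every heavy set of items has closely spaced subset sums. The Fourier method is familiar from random number partitioning, see Borgs, Chayes and Pittel (2001) [2]. We need the conclusion for all sets at once, since a tree chooses which items to leave free.

**Lemma 6** *Fix $\epsilon\in(0,1)$. Whp, for every $F\subseteq N$ and every real $s$ with $\epsilon n\le s\le w(F)-\epsilon n$, some $X\subseteq F$ satisfies $|w(X)-s|<\tau$.*

**Proof.** Let $\|\cdot\|$ denote the distance to the nearest integer, and put $a=\epsilon/80$. For $t\ge1/4$,

$$\Pr(\|tw_i\|\le2a)\le4a(t+1)/t\le\epsilon/4 .$$

Apply Hoeffding's inequality at the polynomially many points $t=1/4,\ 1/4+a,\ 1/4+2a,\dots$ up to $n^8$. Since $w_i<1$, it follows that whp

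$$|\{i:\|tw_i\|\le a\}|\le\epsilon n/2\qquad\text{for all }t\in[1/4,n^8]. \tag{6}$$

Assume (6), and let $F$ and $s$ be given. Choose $F_0\subseteq F$ with $\epsilon n-1<w(F_0)\le\epsilon n$. Then $|F_0|>\epsilon n-1$, and $s-w(F_0)/2$ lies between 0 and $w(F\setminus F_0)$. By adding items one at a time, we find $X_1\subseteq F\setminus F_0$ such that $d=s-w(F_0)/2-w(X_1)$ satisfies $|d|\le1/2$.

Let $X_0$ be a uniformly random subset of $F_0$, and put $Z=w(X_0)-w(F_0)/2$. The Fejér kernel $K(t)=\sin^2(\pi\tau t)/(\pi^2\tau t^2)$ has integral 1, and its Fourier transform is $y\mapsto(1-|y|/\tau)^+$. Hence

$$E\Big(1-\frac{|Z-d|}{\tau}\Big)^+=\int_{-\infty}^{\infty}K(t)\cos(2\pi td)\prod_{i\in F_0}\cos(\pi tw_i)\,dt .$$

We split the integral into three ranges.

- For $|t|\le1/4$ the integrand is nonnegative, and for $|t|\le1/n$ it is $(1-o(1))\tau$. This range contributes at least $\tau/n=n^{-4}$.
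- For $1/4\le|t|\le n^8$ the product is at most $\cos(\pi a)^{\epsilon n/2-1}$ in absolute value, by (6). This range contributes an exponentially small amount.
- The range $|t|>n^8$ contributes at most $2/(\pi^2\tau n^8)\le n^{-5}$ in absolute value.

The expectation is thus positive for large $n$. So $|Z-d|<\tau$ for some $X_0$, and we take $X=X_0\cup X_1$. □

To deal with the cuts, we also need to prescribe exactly the probability with which each item is chosen.

**Lemma 7** *Fix $\epsilon\in(0,1)$. Whp, for every $F\subseteq N$ with $w(F)\ge\epsilon n$, every $z\in[1/4,3/4]^F$ is a convex combination of incidence vectors of sets $X\subseteq F$ with $|w(X)-w\cdot z|\le2\tau$.*

**Proof.** Assume the conclusion of Lemma 6 for $\epsilon/80$. Let $H$ be the convex hull of the incidence vectors in question, and put

$$V=\{d\in\mathbb R^F:\|d\|_\infty\le1/8,\ |w\cdot d|\le\tau\}.$$

We claim that for every $y\in z+V$ there is $y'\in H$ with $y'-y\in V$.

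Split $F$ into eight blocks, each of weight at least $\epsilon n/9$, and choose a block $F'$ uniformly at random. Outside $F'$, round $y$ to a random 0/1 vector with the same mean and with a weight error below 1. This is possible because every vertex of a hyperplane section of the unit cube has at most one fractional coordinate. We write the vector as a convex combination of vertices of the same weight, and round the remaining coordinate at random.

All coordinates of $y$ lie in $[1/8,7/8]$. So the weight still needed to reach $w\cdot y$ lies between $w(F')/8-1$ and $7w(F')/8+1$. Lemma 6 provides a subset of $F'$ that brings the total within $\tau$ of $w\cdot y$, and hence within $2\tau$ of $w\cdot z$.

Let $y'\in H$ be the mean of the resulting vector. Then $|w\cdot(y'-y)|\le\tau$. Also $|y_i'-y_i|\le1/8$, since $i\in F'$ with probability $1/8$. This proves the claim.

We finish with the cancellation argument of Rådström (1952) [17]. If $z\notin H$, there is a vector $a$ with $a\cdot z>a\cdot y'$ for all $y'\in H$. Let $d$ maximize $a\cdot d$ over $V$, and apply the claim to $y=z+d$. Since $V=-V$, we get $a\cdot y'\ge a\cdot y-a\cdot d=a\cdot z$, a contradiction. □

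A *fractional assignment of $S$* gives each $i\in S$ a probability vector $z_i$ on $A_i$, without regard to the capacities. It is *integral* if all $z_i$ are unit vectors. Its *loads* are $L_j(z)=\sum_{i\in S}w_iz_{ij}$. Join two distinct knapsacks $j$ and $k$ by an edge when

$$\sum_{i\in S}w_iz_{ij}z_{ik}\ge\epsilon n .$$

We call $z$ *$\epsilon$-connected* if the resulting graph on $M$ is connected.

**Proposition 8** *Fix $\epsilon\in(0,1)$. Whp the following holds for every $S\subseteq N$ and every $\epsilon$-connected fractional assignment $z$ of $S$. There is an affine map $\Phi$ on*

$$B=\{b\in\mathbb R^M:b(M)=w(S),\ \|b-L(z)\|_\infty\le\epsilon n/(8m)\}$$

*such that each $\Phi(b)$ is a convex combination of integral assignments $x$ of $S$ that satisfy $\|L(x)-b\|_\infty\le2m\tau$ and vanish wherever $z$ does.*

**Proof.** Fix a spanning tree of the graph. For each $i\in S$, draw two knapsacks independently from $z_i$. If they are the two ends of an edge $e$ of the spanning tree, put $i$ in a set $F_e$ and split it equally between them. Otherwise assign $i$ to the first of the two.

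The resulting fractional assignment $z^0$ has mean $z$, and $Ew(F_e)\ge2\epsilon n$. The variances of $w(F_e)$ and $L_j(z^0)$ are at most $n$. By Chebyshev's inequality, for large $n$ we can fix an outcome with $w(F_e)\ge\epsilon n$ for all $e$ and $\|L(z^0)-L(z)\|_\infty\le\epsilon n/(8m)$.

For $b\in B$, the vector $b-L(z^0)$ has sum zero. It is therefore the net inflow of a unique flow on the spanning tree. The flow values $t_e$ are affine in $b$ and satisfy $|t_e|\le\epsilon n/4$. Obtain $\Phi(b)$ from $z^0$ by moving the fraction $t_e/w(F_e)$ of every item of $F_e$ along $e$.

Then $\Phi(b)$ has loads $b$, and all its fractional entries lie in $[1/4,3/4]$. Round the disjoint sets $F_e$ separately by Lemma 7. Each edge changes the loads at its ends by at most $2\tau$. □

The algorithm of Pisinger (1999) [16] tries to split a surrogate optimum among the knapsacks. In our model such a split exists whp.

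**Corollary 9** *Whp $v(IP)=f(C)$. In particular, the integrality gap of (1) is whp at most $\Gamma$, and it tends to zero in probability.*

**Proof.** Let $S$ be optimal at capacity $C-n^{-2}$. By Lemma 4, whp $p(S)=f(C)$. Then (3) gives $r(S\triangle S_0)+\Lambda(C-w(S))=\Gamma$. So $S$ is central and $C-w(S)=o(1)$.

Let $z$ be the fractional assignment of $S$ given by the vectors $z_i^\lambda$ of Lemma 1. By (4), its loads are $c_j+o(n)$. For every nonempty proper subset $J$, (4) also gives

$$\sum_{i\in S}w_iz_i(J)z_i(M\setminus J)\ge(\eta^2\chi\beta-o(1))n .$$

At most $m^2/4$ pairs of knapsacks cross $J$, so $z$ is $\epsilon$-connected for $\epsilon=\eta^2\chi\beta/m^2$.

Apply Proposition 8 with $b_j=c_j-(C-w(S))/m$. We obtain an integral assignment of $S$ with loads at most $c_j-n^{-2}/m+2m\tau\le c_j$. The statements on the gap follow from Lemma 2, since every point of $P_r$ has value at most $\ell(C)$. □

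## 4 Size of the branch and bound tree

We now bound the tree size from both sides in terms of $\Lambda^*$. With $\eta$ and $\mu_1$ as in Lemma 1, put

$$t_1=\chi\,q(\infty)\ln\frac1{1-\eta}>0 .$$

**Proposition 10** *Let $\lambda<\mu<\mu'$ with $\mu<\mu_1$, and let $t<\min\{hq(\mu),t_1\}$. Then whp, $\Lambda^*>\mu'$ implies $T^*\ge e^{tn}$.*

**Proof.** Choose $\epsilon>0$ so small that, with $\epsilon_1=m\sqrt\epsilon/\eta$,

$$h(q(\mu)-\epsilon)>t\qquad\text{and}\qquad(\chi q(\infty)-2\epsilon_1)\ln\frac1{1-\eta}>t. \tag{7}$$

Put $\delta_n=n^{-2}+\sqrt{\xi_n/n}$. Then $n\delta_n\to0$, while $\xi_n$ and $\tau$ are $o(\delta_n)$. By Lemma 4, whp $f(C+\delta_n)=f(C)$. We assume this event and the finitely many other high probability events used below. None of them depends on the tree.

*The overweight set.* If $\Lambda^*>\mu'$, there are $S\subseteq N$ and $\delta>0$ with

$$w(S)=C+\delta,\qquad p(S)>f(C)+\mu'\delta. \tag{8}$$

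Necessarily $\delta>\delta_n$. By (3), $r(S\triangle S_0)+(\mu'-\Lambda)\delta<\Gamma$. Lemma 2 now shows that $S$ is central and $\delta=o(1)$. Let $z$ be the fractional assignment of $S$ given by the vectors $z_i^\mu$. By (4), its loads are $c_j+o(n)$.

*A random leaf.* Consider any tree that proves the bound $v(IP)+\xi_n$ over $Q$. Assign the items $i\in S$ independently according to $z_i$, and leave the other items unassigned. This 0/1 vector need not be feasible, but it determines a path to a leaf.

Let $\nu$ be a leaf that is reached with probability $\pi(\nu)>0$. For $i\in S$, let $A_i^\nu$ be the set of $j\in A_i$ such that placing $i$ in $j$ agrees with the fixings at $\nu$. Then

$$\pi(\nu)=\prod_{i\in S}z_i(A_i^\nu). \tag{9}$$

The conditional mean of the assignment, given $\nu$, is a fractional assignment $z^\nu$. Its entries are $z_{ij}/z_i(A_i^\nu)\ge\eta$ for $j\in A_i^\nu$, and zero otherwise.

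Each random load has variance at most $n$, and hence so has its conditional expectation $L_j(z^\nu)$. Call $\nu$ *typical* if $\|L(z^\nu)-L(z)\|_\infty\le\sqrt{2mn}$. By Chebyshev's inequality, the typical leaves have total probability at least $1/2$.

We claim that every typical leaf satisfies at least one of the following.

> (a) $|A_i^\nu|=1$ for all $i\in S$ with $\rho_i\le\mu$ and $w_i\ge\epsilon$.
>
> (b) $z^\nu$ is not $\epsilon$-connected.

*Proof of the claim.* Suppose that both fail. Let $i_0$ be an item that violates (a), and choose $j_0\in A_{i_0}^\nu$. No variable of $i_0$ is fixed to 1 at $\nu$. The restriction of $z^\nu$ to $S'=S\setminus\{i_0\}$ is $(\epsilon/2)$-connected and has loads $c_j+o(n)$. Let $\Phi$ be the map that Proposition 8 gives for it. Its domain contains all vectors with sum $w(S')$ that are within 2 of $c$ in each coordinate.

Let $e_j$ denote the unit vectors of $\mathbb R^M$, and put

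$$\gamma=3m\tau,\qquad\alpha=\frac{\delta+m\gamma}{w_{i_0}}\in(0,1),\qquad b=c-\gamma\mathbf 1-(1-\alpha)w_{i_0}e_{j_0}.$$

Then $b(M)=w(S')$. Define $x$ to be $\Phi(b)$ on $S'$, set $x_{i_0j_0}=1-\alpha$, and let all other entries be zero. This point satisfies the fixings at $\nu$. By (8), its value is

$$p(S)-\rho_{i_0}(\delta+m\gamma)>f(C)+(\mu'-\mu)\delta_n-\mu m\gamma>v(IP)+\xi_n \tag{10}$$

for large $n$.

We show that $x\in Q_k$ for each $k$. Let $\zeta$ be 1 with probability $1-\alpha$ and 0 otherwise, and place $i_0$ in $j_0$ when $\zeta=1$. Put

$$b^\zeta=b+(\zeta-1+\alpha)w_{i_0}(e_k-e_{j_0}).$$

Given $\zeta$, use Proposition 8 to draw an integral assignment of $S'$ with mean $\Phi(b^\zeta)$. Since $Eb^\zeta=b$ and $\Phi$ is affine, the combined 0/1 vector has mean $x$. The load of any knapsack $j\ne k$ is at most

$$b_j^\zeta+2m\tau+\zeta w_{i_0}I(j=j_0)=c_j-m\tau. \tag{11}$$

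Thus $x\in Q$, and (10) contradicts the bound at the leaf $\nu$. This proves the claim.

*Counting the leaves.* In case (a), we combine (9) with Lemma 1(ii) and (4). Since $\Pr(w_i<\epsilon)=\epsilon$, this gives

$$\pi(\nu)\le\exp\big(-(h(q(\mu)-\epsilon)-o(1))n\big).$$

In case (b), let $J$ be a component of the graph of $z^\nu$. The items for which $A_i^\nu$ crosses $J$ have total weight at most $m^2\epsilon n/\eta^2=\epsilon_1^2n$. Only $(\epsilon_1+o(1))n$ items of $N$ weigh less than $\epsilon_1$, so the number of these items is at most $(2\epsilon_1+o(1))n$.

By (4), $A_i$ crosses $J$ for at least $(\chi q(\infty)-o(1))n$ items of $S$. If $A_i$ crosses $J$ and $A_i^\nu$ does not, then $z_i(A_i^\nu)\le1-\eta$. Hence

$$\pi(\nu)\le(1-\eta)^{(\chi q(\infty)-2\epsilon_1-o(1))n}.$$

By (7), in both cases $\pi(\nu)\le\frac12e^{-tn}$ for large $n$. So there are at least $e^{tn}$ typical leaves. □

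The matching upper bound uses neither cuts nor a tolerance.

**Proposition 11** *Let $\mu>\lambda$ and $t>hq(\mu)$. Then whp, $\Lambda^*\le\mu$ implies $T<e^{tn}$.*

**Proof.** By Corollary 9 we may assume that $v(IP)=f(C)$. Process the items of $N'=\{i:\rho_i\le\mu\}$ in a fixed order. For item $i$, branch on its variables in turn until one is 1 or all are 0. This creates $|A_i|+1$ nodes, in each of which $i$ is either assigned or rejected.

At such a node, let $D$ consist of the rejected items in $S_0$ and the assigned items outside $S_0$. Make the node a leaf if $D\notin\mathcal D$ or if all of $N'$ has been processed.

Let $x\in P_r$ satisfy the fixings at a leaf, and put $y_i=\sum_jx_{ij}$. Then $w\cdot y\le C$. If $D\notin\mathcal D$, then (3) gives $p\cdot y\le\ell(C)-r(D)<f(C)$.

Otherwise let $X$ consist of the assigned items and all of $N\setminus N'$. The vector $y$ arises from the incidence vector of $X$ by removing weight at least $(w(X)-C)^+$, all of it from items of ratio above $\mu$. Since $\Lambda^*\le\mu$,

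$$p\cdot y\le p(X)-\mu(w(X)-C)^+\le f(C).$$

So the tree proves the bound $v(IP)$.

After any given number of items, a node that is not a leaf is determined by $D\in\mathcal D$ and by the knapsacks of the assigned items. These items lie in $(S_0\cap N')\cup D$. By Lemma 3 and (4), the number of such nodes is at most

$$\sum_{D\in\mathcal D}m^{|D|}\prod_{i\in S_0\cap N'}|A_i|=\exp\big((hq(\mu)+o(1))n\big).$$

The number of leaves is at most $(m+1)n$ times this bound. □

We can now prove the main result.

**Theorem 12** *Consider the model of Section 1, with fixed $m\ge2$, $\beta<1/2$, condition (2) and $\xi_n=o(1/n)$. There is $\mu_0\in(\lambda,\infty]$ such that, for every $\mu\in(\lambda,\mu_0)$,*

$$\lim_{n\to\infty}\Pr\big(T^*\ge e^{hq(\mu)n}\big)=\lim_{n\to\infty}\Pr\big(T\ge e^{hq(\mu)n}\big)=\frac\lambda\mu .$$

*In particular, for every $\epsilon>0$ there is $t>0$ such that $\Pr(T^*\ge e^{tn})\ge1-\epsilon$ for all large $n$.*

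*If $m=2$ and $\kappa=\beta u$, one may take $\mu_0=\infty$. Then $(\ln T)/n$ and $(\ln T^*)/n$ both converge in distribution to $h\,q(\lambda/U)$, where $U$ is uniform on $(0,1)$.*

**Proof.** Let $\mu_0$ be the supremum of those $\mu\in(\lambda,\mu_1)$ for which $hq(\mu)<t_1$. Since $q(\lambda)=0$, we have $\mu_0>\lambda$. Fix $\mu\in(\lambda,\mu_0)$ and put $t=hq(\mu)$.

Take $\lambda<\mu_-<\mu<\mu_+<\mu_0$. Apply Proposition 10 with the pair $(\mu+\mu_+)/2<\mu_+$, and Proposition 11 with $\mu_-$. Together with Theorem 5, they give

$$\frac{\lambda}{\mu_+}-o(1)\le\Pr(T^*\ge e^{tn})\le\Pr(T\ge e^{tn})\le\frac{\lambda}{\mu_-}+o(1).$$

Letting $\mu_-$ and $\mu_+$ tend to $\mu$ proves the limit. The second assertion follows by taking $\mu$ close to $\lambda$.

If $m=2$ and $\kappa=\beta u$, we have $\eta=1/2$, $\mu_1=\infty$ and $h=\chi\ln2$. So $t_1=hq(\infty)$ and $\mu_0=\infty$. Finally, $\Pr(\lambda/U\ge\mu)=\lambda/\mu$ for all $\mu>\lambda$. □

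The dependence of $t$ on $\epsilon$ is necessary. For every fixed $t>0$, the theorem shows that $T<e^{tn}$ with probability bounded away from zero.

As an example, let $\beta=1/4$, so that the knapsacks hold half of the total weight. For $s\le1$ we have $E[w_iI(\rho_i>s)]=1/2-s/3$, and hence $\lambda=3/4$. Moreover, $q(\mu)=\mu/2-3/8$ for $\mu\le1$, and $q(\mu)=5/8-1/(2\mu)$ for $\mu\ge1$. This gives the formula in the Introduction.

For two equal knapsacks without restrictions, $(\log_2T)/n$ then converges in distribution to

$$\begin{cases}\dfrac58-\dfrac{2U}{3}&\text{if }U\le3/4,\\[2mm]\dfrac{3}{8U}-\dfrac38&\text{if }U\ge3/4.\end{cases}$$

The median size of the smallest tree is therefore $2^{(7/24+o(1))n}$. If the two knapsacks are merged into one, the trees are polynomial with good probability by [7].

The lower bound does not depend on real-valued data. Let $R\ge n^5$ be an integer. Round the weights and profits up, and the capacities down, to multiples of $1/R$. After scaling by $R$, the weights and profits are uniform on $\{1,\dots,R\}$. Before scaling, the slack of a capacity constraint falls by at most $(n+1)/R\le m\tau$, which (11) absorbs. The optimum rises by at most $n/R=o(\delta_n)$, which (10) absorbs. The claim in Proposition 10 thus holds for trees of the rounded instance, and so does the lower bound in Theorem 12.

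Finally, we show that both the small tolerance and the choice of branching variables are needed. We use the following result of Lueker [15] and Dyer and Frieze [9]: for fixed $\beta\in(0,1/2)$ and $\epsilon>0$, there is $K$ such that

$$\Pr(\Gamma>K\ln^2n/n)\le\epsilon\qquad\text{for all large }n. \tag{12}$$

By Corollary 9, the root alone therefore proves the bound $v(IP)+\xi$ whp whenever $n\xi/\ln^2n\to\infty$. The exponential cost arises between this accuracy and accuracy $o(1/n)$. Corollary 9 also lets us transfer the enumeration argument of [13] and [7] to MKARP, once the tree may branch on whether an item is assigned at all.

**Proposition 13** *In the model of Section 1, allow branching into $\sum_jx_{ij}=0$ and $\sum_jx_{ij}=1$. For every $\epsilon>0$ there is $K'$ such that, for all large $n$, with probability at least $1-\epsilon$ some tree with at most $n^{K'}$ leaves proves the bound $v(IP)$ over $P_r$.*

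**Proof.** Branch on the sums $y_i=\sum_jx_{ij}$ for all items in a fixed order. Define $D$ as in Proposition 11, and stop when $D\notin\mathcal D$. At such a leaf, (3) gives the bound $f(C)$. At any other leaf, $y$ is the incidence vector of a set $X$, and either the leaf is infeasible or $w(X)\le C$ and $p(X)\le f(C)$.

The tree has at most $2n|\mathcal D|$ leaves. Now apply Corollary 9, Lemma 3, and (12) with $\epsilon/2$. □

Theorem 12 determines the whole limit distribution only when $m=2$ and $\kappa=\beta u$. In the other cases, the distribution of $(\ln T)/n$ above $hq(\mu_0)$ remains open.
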